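# Tight Bounds on the Performance Loss of Action Persistence in Lipschitz MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeating every action for $k$ steps lowers the control frequency of a system and can degrade its optimal performance. Metelli et al. (2020) bounded this loss for Lipschitz MDPs, assuming a Lipschitz policy and a strong contraction condition. In this paper, we remove both assumptions and determine the worst-case loss up to universal constants, for every discount factor, persistence and Lipschitz constant, and for every norm on a state space of dimension at least two. The loss depends on the *modulus of smoothness* of the norm and on the second moment of the state increments. For stable deterministic systems with control time step $\Delta t$, it is of order $\sqrt{\Delta t}$ in the Euclidean norm and $\Delta t^{1-1/p}$ in the $\ell_p$ norm with $1<p<2$. It vanishes with $\Delta t$ if and only if the norm is uniformly smooth. The upper bound extends to fixed stochastic policies, with no term for the policy variance.

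## 1. Introduction

In Reinforcement Learning (RL), the control frequency is a design choice. At a low frequency, the effect of an action is easier to detect from samples, but fewer behaviors are available to the agent. *Action persistence* (Metelli et al., 2020) models this choice in a discrete-time Markov Decision Process (MDP) by holding each action for $k$ steps.

Metelli et al. (2020, Theorems 4.1 and 4.2) quantify the resulting loss. Suppose that the MDP is $(L_P,L_r)$-Lipschitz, that the state moves by at most $L_T$ per step on average, and that the policy $\pi$ is $L_\pi$-Lipschitz. If the last denominator below is positive, they prove that
$$
\|Q^\pi-Q^\pi_k\|_{p}\le \frac{\gamma(1-\gamma^{k-1})}{(1-\gamma)(1-\gamma^k)}\cdot\frac{L_r\,[(L_\pi+1)L_T+\sigma_p]}{1-\gamma\max\{L_P+1,\;L_P(1+L_\pi)\}}. \tag{1}
$$
The norm is taken over state-action pairs whose action is drawn from $\pi$, and $\sigma_p$ measures the dispersion of $\pi$. Applying (1) to an optimal policy bounds the loss in optimal value.

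This result has three limitations. First, optimal policies are often discontinuous. Second, the condition $\gamma(L_P+1)<1$ excludes slowly evolving systems: any two states satisfy $d(s,\bar s)\le 2L_T+L_Pd(s,\bar s)$, so for $\gamma\ge 2/3$ the state space must have diameter at most $4L_T$. Third, (1) changes by at most a factor of two between $k=2$ and $k=\infty$. We therefore ask: *how much performance can a Lipschitz MDP lose at a given control frequency?*

We answer this question up to universal constants. We first prove an upper bound that needs neither a regular policy nor a contraction condition, and we extend it to fixed Lipschitz policies (Section 3). We then give a matching lower bound for the optimal value, for all values of the parameters (Section 4). After reviewing the literature (Section 5), we state the questions that remain (Section 6). All proofs are in Appendix A.

## 2. Preliminaries

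**Mathematical Background** Let $\mathcal X$ be a real separable Banach space of dimension at least two. Its *modulus of smoothness* is
$$
\rho_{\mathcal X}(t)=\sup\left\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|\le t\right\}.
$$
This function is convex and satisfies $\sqrt{1+t^2}-1\le\rho_{\mathcal X}(t)\le t$, with equality on the left in Hilbert spaces (Lindenstrauss, 1963; Lindenstrauss & Tzafriri, 1979, §1.e). The space is *uniformly smooth* if $\rho_{\mathcal X}(t)/t\to0$ as $t\to0$. For $\tau>0$, we define
$$
\omega_{\mathcal X}(\tau)=\frac{\tau}{\rho_{\mathcal X}^{-1}(\tau)},\qquad\text{so that}\qquad \sqrt{\frac{\tau}{\tau+2}}\le\omega_{\mathcal X}(\tau)\le1. \tag{2}
$$
The function $\omega_{\mathcal X}$ is nondecreasing, and $\omega_{\mathcal X}(\tau)/\tau$ is nonincreasing. It tends to zero as $\tau\to0$ exactly when $\mathcal X$ is uniformly smooth.

We write $\mathcal W_1$ for the Kantorovich distance and $\delta_s$ for the Dirac measure. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

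**Markov Decision Processes** An MDP has a closed state space $\mathcal S\subseteq\mathcal X$, a complete separable metric action space $\mathcal A$, a transition kernel $P$, a bounded measurable reward $r$, and a discount factor $\gamma\in(0,1)$. Every complete separable metric space is isometric to such an $\mathcal S$, for a suitable $\mathcal X$. We write $r_a=r(\cdot,a)$ and $(P_af)(s)=\int f(s')P(\mathrm ds'|s,a)$.

At persistence $k$, the action can change only at times divisible by $k$. The optimal value function $V_k^*$ satisfies
$$
V_k^*=\sup_{a\in\mathcal A}\Big\{\sum_{j=0}^{k-1}\gamma^jP_a^jr_a+\gamma^kP_a^kV_k^*\Big\}. \tag{3}
$$
The value $V_k^\pi$ of a stationary Markovian policy $\pi$ satisfies (3) with the supremum replaced by the average over $a\sim\pi(\cdot|s)$. We omit the subscript when $k=1$.

**Lipschitz MDPs** For the optimal value, we require regularity in the state only.

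**Assumption 2.1.** For all $s,\bar s\in\mathcal S$ and $a\in\mathcal A$,
$$
\mathcal W_1(P(\cdot|s,a),P(\cdot|\bar s,a))\le L_P\|s-\bar s\|,\qquad |r(s,a)-r(\bar s,a)|\le L_r\|s-\bar s\|.
$$

Under this assumption the operator in (3) preserves bounded Lipschitz functions, so $V_k^*$ is continuous.

**Assumption 2.2.** There are $L_T>0$ and $\kappa\in[1,\infty]$ such that, for all $(s,a)$ and $S'\sim P(\cdot|s,a)$,
$$
\mathbb E\|S'-s\|\le L_T,\qquad \mathbb E\|S'-s\|^2\le\kappa L_T^2.
$$

With $\kappa=\infty$, this is the time-Lipschitz condition of Metelli et al. (2020). Deterministic time-Lipschitz systems have $\kappa=1$, whereas a large $\kappa$ allows rare long jumps.

## 3. Bounding the Loss without Regular Policies

We begin with an elementary bound. Let $\bar L=\min\{L_P,1\}$ and
$$
B=\frac{\gamma L_T}{(1-\gamma)(1-\gamma\bar L)}.
$$

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, $0\le V^*-V_k^*\le2L_rB$ for every $k$.*

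The proof uses only policies that never change their action. For $k\ge2$, the right-hand side of (1) is at least $L_r(1+L_\pi)B$, because $\frac{1-\gamma^{k-1}}{1-\gamma^k}\ge\frac1{1+\gamma}$ and $(1+\gamma)(1-\gamma-\gamma L_P)\le1-\gamma\bar L$. Thus Proposition 3.1 already recovers, within a factor of two, the guarantee that (1) gives for the optimal value.

To capture the effect of the control frequency, set
$$
\beta=\frac{1-\gamma}{\gamma},\qquad\lambda=L_P-1,\qquad\nu=1-\gamma+|L_P-1|,
$$
and define
$$
\omega=\max\Big\{\omega_{\mathcal X}(k\nu),\ \min\{1,\sqrt{\kappa\nu}\}\Big\},\qquad
\Gamma(\omega)=\int_0^\infty e^{-\beta t}\min\{1,\omega e^{\lambda t}\}\,\mathrm dt. \tag{4}
$$

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, for every $k\ge2$,*
$$
\|V^*-V_k^*\|_\infty\le170\,\frac{L_rL_T}{1-\gamma}\,\Gamma(\omega).
$$

The bound has three components. i) The term $\omega_{\mathcal X}(k\nu)$ compares the persistence with the time scale $1/\nu$ of the problem, through the geometry of the norm. ii) The term $\sqrt{\kappa\nu}$ accounts for rare jumps, and it depends neither on $k$ nor on the norm. iii) The function $\Gamma$ propagates the resulting error through the dynamics. Explicitly,
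$$
\Gamma(\omega)=\frac{\gamma\,\omega}{1-\gamma L_P}\quad(L_P\le1),\qquad
\Gamma(\omega)=\frac{\omega^{\theta}-\theta\omega}{\beta(1-\theta)}\quad\Big(L_P>1,\ \theta=\frac\beta\lambda\Big), \tag{5}
$$
with the limiting value $\omega\ln(e/\omega)/\beta$ at $\theta=1$. For example, a deterministic MDP in a Hilbert space with $L_P\le1$ satisfies
$$
\|V^*-V^*_k\|_\infty\lesssim\frac{\gamma L_rL_T}{1-\gamma}\sqrt{\frac{k}{1-\gamma L_P}}.
$$

The same argument applies to a fixed policy, which is the setting of (1).

**Theorem 3.3.** *In addition to Assumptions 2.1 and 2.2, suppose that $P$ (in $\mathcal W_1$) and $r$ are Lipschitz in the action, with constants $L_P^{\mathcal A}$ and $L_r^{\mathcal A}$. Suppose also that $\mathcal W_1(\pi(\cdot|s),\pi(\cdot|\bar s))\le L_\pi\|s-\bar s\|$. Define $\omega$ and $\Gamma$ by (4), after adding $L_P^{\mathcal A}L_\pi$ to both $\lambda$ and $\nu$. Then, for every $k\ge2$,*
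$$
\|V^\pi-V_k^\pi\|_\infty\le(L_r+L_r^{\mathcal A}L_\pi)\min\Big\{2B,\ 170\,\frac{L_T}{1-\gamma}\Gamma(\omega)\Big\}.
$$

The setting of (1) corresponds to $L_P^{\mathcal A}=L_P$ and $L_r^{\mathcal A}=L_r$. For deterministic $\pi$, the left-hand side dominates that of (1). For stochastic $\pi$, it is the difference of the Q-functions averaged over the first action, and we see that this average needs no term $\sigma_p$.

## 4. Matching the Upper Bound

No part of Theorem 3.2 can be improved, apart from the numerical constant.

**Theorem 4.1.** *There is a universal $c>0$ with the following property. For every $\mathcal X$, $\gamma\in(0,1)$, $L_P\ge0$, $L_r,L_T>0$, $\kappa\in[1,\infty]$ and $k\ge2$, some MDP satisfying Assumptions 2.1 and 2.2 has*
$$
\|V^*-V_k^*\|_\infty\ge c\,\frac{L_rL_T}{1-\gamma}\,\Gamma(\omega).
$$
*This MDP has two actions, and its states lie in a two-dimensional subspace of $\mathcal X$. With $\omega_{\mathcal X}(k\nu)$ in place of $\omega$, it can be taken deterministic.*

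If $L_P>0$, placing the two actions far enough apart makes these MDPs jointly $(L_P,L_r)$-Lipschitz in state and action.

There is one construction for each term in $\omega$. The first resembles walking. Each action plants one foot and swings the other, so progress requires changing action, and the norm determines how much progress a stride can make. In the second, the actions round the state at random to two interlaced grids, so every change of action injects variance.

We now specialize the two theorems to a small base time step $\Delta t_0$.

**Corollary 4.2.** *Fix $b>0$ and $\ell\in\mathbb R$. Let $\gamma=1/(1+b\Delta t_0)$, $L_P=1+\ell\Delta t_0\ge 0$, $L_r=L_T=\Delta t_0$, and $\Delta t=k\Delta t_0\le1$ with $k\ge2$. Up to constants depending only on $b$ and $\ell$, we have $\omega\asymp\omega_{\mathcal X}(\Delta t)+\min\{1,\sqrt{\kappa\Delta t_0}\}$, and the worst-case loss is of order*
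$$
\omega\quad(\ell<b),\qquad \omega\ln(e/\omega)\quad(\ell=b),\qquad \omega^{b/\ell}\quad(\ell>b).
$$

For $\ell<b$ and $\kappa\le k$, the known moduli of the $\ell_p$ norms (Lindenstrauss & Tzafriri, 1979, §1.e) give the following rates. They hold in every dimension at least two, with constants that may also depend on $p$.

| Norm on the states | Worst-case loss |
|---|---|
| $\ell_p$, $2\le p<\infty$ | $\Delta t^{1/2}$ |
| $\ell_p$, $1<p<2$ | $\Delta t^{1-1/p}$ |
| $\ell_1$ or $\ell_\infty$ | constant |

In general, the worst-case loss vanishes as $\Delta t\to0$ if and only if $\mathcal X$ is uniformly smooth and $\kappa\Delta t_0\to0$. In particular, the first-moment condition alone ($\kappa=\infty$) is insufficient, even in the Euclidean plane with $k=2$. Equivalent norms can give different rates because the condition $L_P=1+O(\Delta t_0)$ is not preserved by a change of norm.

## 5. Related Works

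**Action Repetition** The closest result is (1). Kalyanakrishnan et al. (2021) bound the loss by $\Delta_M\frac{1-\gamma^{k-1}}{(1-\gamma)(1-\gamma^k)}$, where the *price of inertia* $\Delta_M$ is defined through $Q^*$. Their bound is tight for a given $\Delta_M$. Like (1), it varies by at most a factor of two over $k\ge2$, so it cannot yield the rates above. Lee et al. (2020) study action variables with different persistences.

**Regularity of Value Functions** Rachelson & Lagoudakis (2010) prove that value functions are Lipschitz under a contraction condition. Without that condition, Maran et al. (2023) prove Hölder continuity and apply it to imitation learning. The exponent $\theta$ in (5) reflects the same competition between expansion and discounting.

**Time Discretization in Control** Our upper bound uses the doubling of variables of Crandall & Lions (1984) and Capuzzo-Dolcetta & Ishii (1984). Square-root upper bounds for deterministic systems are classical, and they hold for one-sided Lipschitz inclusions in Euclidean and Hilbert spaces (Donchev, 2002; Baier & Farkhi, 2018). Donchev et al. (2007) treat Banach spaces with uniformly convex duals. The deterministic case of Theorem 3.2 is a discrete counterpart of these estimates. The new elements here are the treatment of kernels that are only $\mathcal W_1$-Lipschitz (Lemma A.2) and the matching lower bounds for every norm.

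Krylov (1999) and Jakobsen et al. (2019) obtain rates for controlled diffusions. Their results exploit additional structure, and they neither imply nor follow from ours.

## 6. Open Questions

**Fixed Policies** Theorem 4.1 concerns optimal values, and we do not claim that Theorem 3.3 is tight. The sharp dependence on $L_\pi$ remains to be determined.

**Learning at a Given Persistence** Our results describe the approximation side of the trade-off in $k$. A statistical lower bound over the same class would be needed to identify the best persistence for a given batch size.

## 7. Discussion and Conclusions

We determined the worst-case loss of action persistence in Lipschitz MDPs up to universal constants. A vanishing loss requires neither a regular optimal policy nor contractive dynamics. In the worst case, it does require a uniformly smooth norm and a limit on rare jumps.

## References

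- Baier, R. and Farkhi, E. Discrete Filippov-type stability for one-sided Lipschitzian difference inclusions. In *Control Systems and Mathematical Methods in Economics*, 27–55. Springer, 2018.
- Capuzzo-Dolcetta, I. and Ishii, H. Approximate solutions of the Bellman equation of deterministic control theory. *Appl. Math. Optim.*, 11, 1984.
- Crandall, M. G. and Lions, P.-L. Two approximations of solutions of Hamilton–Jacobi equations. *Math. Comp.*, 43, 1984.
- Donchev, T. Euler approximation of nonconvex discontinuous differential inclusions. *An. Şt. Univ. Ovidius Constanţa*, 10(1), 2002.
- Donchev, T., Farkhi, E., and Reich, S. Discrete approximations and fixed set iterations in Banach spaces. *SIAM J. Optim.*, 18, 2007.
- Jakobsen, E. R., Picarelli, A., and Reisinger, C. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. arXiv:1901.01193, 2019.
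- Kalyanakrishnan, S. et al. An analysis of frame-skipping in reinforcement learning. arXiv:2102.03718, 2021.
- Krylov, N. V. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electron. J. Probab.*, 4, 1999.
- Lee, J., Lee, B.-J., and Kim, K.-E. Reinforcement learning for control with multiple frequencies. *NeurIPS*, 2020.
- Lindenstrauss, J. On the modulus of smoothness and divergent series in Banach spaces. *Michigan Math. J.*, 10, 1963.
- Lindenstrauss, J. and Tzafriri, L. *Classical Banach Spaces II*. Springer, 1979.
- Maran, D., Metelli, A. M., and Restelli, M. Tight performance guarantees of imitator policies with continuous actions. *AAAI*, 2023.
- Metelli, A. M., Mazzolini, F., Bisi, L., Sabbioni, L., and Restelli, M. Control frequency adaptation via action persistence in batch reinforcement learning. *ICML*, 2020.
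- Rachelson, E. and Lagoudakis, M. G. On the locality of action domination in sequential decision making. *ISAIM*, 2010.
- Villani, C. *Optimal Transport: Old and New*. Springer, 2009.

## A. Proofs and Derivations

Throughout the appendix, $h=L_T$.

### A.1. Proofs of Section 3

**Proof of Proposition 3.1 and of the first bound in Theorem 3.3.** Run any policy from $s$. Comparing $P(\cdot|S_t,A_t)$ with $\delta_{S_t}$, or with $P(\cdot|s,A_t)$, gives
$$
\mathbb E\|S_{t+1}-s\|\le\bar L\,\mathbb E\|S_t-s\|+h.
$$
Hence $\mathbb E\|S_t-s\|\le b_t:=h\sum_{i<t}\bar L^i$, where $\sum_t\gamma^tb_t=B$. It follows that $V^*(s)\le\sup_ar(s,a)/(1-\gamma)+L_rB$. Constant actions give $V_k^*(s)\ge\sup_ar(s,a)/(1-\gamma)-L_rB$, which proves the proposition.

Now run $\pi$ at any persistence, and let $t'\le t$ be the last decision time. Then
$$
\Big|\mathbb E\,r(S_t,A_t)-\int r(s,a)\pi(\mathrm da|s)\Big|\le L_rb_t+L_r^{\mathcal A}L_\pi b_{t'}.
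$$
Since $b_{t'}\le b_t$, both $V^\pi(s)$ and $V_k^\pi(s)$ are within $(L_r+L_r^{\mathcal A}L_\pi)B$ of the same number. ∎

We prove the remaining bounds together, with $\lambda$ and $\nu$ as in the respective theorem. Since $\lambda\ge\bar L-1$,
$$
\Gamma(\omega)\ge\frac{\gamma\omega}{1-\gamma\bar L}\ge\frac{\gamma\omega}{\nu}. \tag{6}
$$
If $k\nu>1/2$ or $\kappa\nu>1$, then $\omega\ge1/\sqrt5$, and the bounds just proved suffice. We therefore assume that $\tau:=k\nu\le1/2$ and $\kappa\nu\le1$. Then $\gamma\ge3/4$, $\kappa\nu\le\omega^2$, and $\tau\le2\omega$ by (2).

Set $\epsilon=4h\omega/\nu$ and $N(z)=\chi(\|z\|)$, where
$$
\chi(d)=2\epsilon+\frac{((d-\epsilon)^+)^2}{4\epsilon}\quad(d\le3\epsilon),\qquad\chi(d)=d\quad(d\ge3\epsilon).
$$
The function $N$ is convex and 1-Lipschitz, $0\le\chi'\le1$, and
$$
\chi(d')\le\chi(d)+\chi'(d)(d'-d)+\frac{(d'-d)^2}{4\epsilon},\qquad
\chi(d)-2\epsilon\le d\chi'(d)\le d\le\chi(d). \tag{7}
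$$

**Lemma A.1.** *Let $\xi_0$ be a subgradient of $N$ at $z_0$, and let $D(z)=N(z)-N(z_0)-\xi_0(z-z_0)$. On the closed ball of radius $W$ around $z_0$, the function $D$ is Lipschitz with constant $\Lambda(W)=8\omega\big(1+\frac{W}{2kh}\big)$.*

*Proof.* Let $t=\rho_{\mathcal X}^{-1}(\tau)$ and $R=t\epsilon$. From $\tau\le\omega t$ we get $R\ge4kh$, and (2) gives $t^2\le\tau^2+2\tau$. For $\|v\|\le R$, (7) yields
$$
N(z+v)+N(z-v)-2N(z)\le\chi'(\|z\|)\big(\|z+v\|+\|z-v\|-2\|z\|\big)+\frac{\epsilon t^2}{2}.
$$
The first term on the right vanishes if $\|z\|\le\epsilon$. Otherwise it is at most $2\|z\|\rho_{\mathcal X}(R/\|z\|)\le2\epsilon\tau$, by convexity of $\rho_{\mathcal X}$. The right-hand side is thus at most $4\epsilon\tau\le4\omega R$. Consequently, every subgradient $\xi$ at $z$ satisfies
$$
N(z+v)-N(z)-\xi(v)\le4\omega R\qquad(\|v\|\le R).
$$

Let $\xi'$ be a subgradient at $z'$, with $\|z'-z\|\le R/2$. For $\|v\|\le R/2$,
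$$
(\xi'-\xi)(v)\le N(z'+v)-N(z')-\xi(v)\le N(z'+v)-N(z)-\xi(z'-z+v)\le4\omega R.
$$
Hence $\|\xi'-\xi\|\le8\omega$. Subdividing a segment from $z_0$, we find that every subgradient of $N$ on the ball is within $8\omega(1+2W/R)\le\Lambda(W)$ of $\xi_0$. ∎

The next lemma compares one step of the base MDP with a block of $k$ persistent steps. The idea is to couple the block with $k$ copies of the single step, keep the largest coupled jump intact, and linearize the others.

**Lemma A.2.** *Let $x,y\in\mathcal S$, $z_0=x-y$ and $\zeta,\Delta\ge0$. Let $f,g$ be bounded measurable functions with $f(x)=g(y)=0$ and*
$$
f(x')-g(y')\le N(x'-y')-N(z_0)+\zeta\qquad\text{for all }x',y'\in\mathcal S. \tag{8}
$$
*Let the actions $a,b$ satisfy $\mathcal W_1(P(\cdot|x,a),P(\cdot|y',b))\le L_P\|x-y'\|+\Delta$ for all $y'$. Then $P_af(x)\le h+\zeta$ and*
$$
P_af(x)-\tfrac1kP_b^kg(y)\le\min\big\{2h,\ (L_P-1)N(z_0)+\Delta+75\omega h\big\}+2\zeta.
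$$

*Proof.* By (8), $f(x')\le\|x'-x\|+\zeta$ and $-g(y')\le\|y'-y\|+\zeta$. This gives the first claim and the bound $2h+2\zeta$.

Let $Y_0=y$. For $j=0,\dots,k-1$, given the past $\mathcal F_j$, draw $(X_j,Y_{j+1})$ from an optimal coupling of $P(\cdot|x,a)$ and $P(\cdot|Y_j,b)$. The coupling can be chosen measurably in $Y_j$ (Villani, 2009, Corollary 5.22). Define
$$
u_j=X_j-x,\qquad v_j=Y_{j+1}-Y_j,\qquad w_j=\|u_j\|+\|v_j\|,\qquad W=\sum_jw_j,
$$
and let $z_j=x-Y_j$ and $z_j'=X_j-Y_{j+1}$. We have $\mathbb E[w_j|\mathcal F_j]\le2h$ and $\mathbb E[w_j^2|\mathcal F_j]\le4\kappa h^2$.

*One coupled step.* By (7),
$$
\mathbb E[N(z_j')-N(z_j)\mid\mathcal F_j]\le(L_P-1)\|z_j\|\chi'(\|z_j\|)+\Delta+\kappa h^2/\epsilon.
$$
Again by (7), $\|z_j\|\chi'(\|z_j\|)$ differs from $N(z_0)$ by at most $2\epsilon+\|Y_j-y\|$. Moreover, $|L_P-1|(2\epsilon+kh)\le10\omega h$ and $\kappa h^2/\epsilon\le\omega h/4$. Therefore
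$$
\mathbb E[N(z_j')-N(z_j)]\le(L_P-1)N(z_0)+\Delta+11\omega h. \tag{9}
$$

*The whole block.* Let $m$ be the first index maximizing $w_j$. Apply (8) to the pair $(X_m,Y_k)$ and to the pairs $(X_j,y)$ with $j\ne m$, and sum. We obtain, pathwise,
$$
\sum_jf(X_j)-g(Y_k)\le\sum_j[N(z_j')-N(z_j)]+\mathcal E+k\zeta, \tag{10}
$$
where, with $D$ as in Lemma A.1,
$$
\mathcal E=[D(X_m-Y_k)-D(z_m')]+D(z_m)+\sum_{j\ne m}[D(z_0+u_j)+D(z_j)-D(z_j')].
$$
Here the linear terms cancel, since they add up to $\xi_0\big(\sum_j(u_j-v_j)\big)$ both in the sum of the right-hand sides of (8) and in $\sum_j[N(z_j')-N(z_j)]$.

All arguments of $D$ lie within distance $W$ of $z_0$, and $D(z_0)=0$. By Lemma A.1,
$$
\mathcal E\le\Lambda(W)\Big(\sum_{j>m}\|v_j\|+\sum_{j<m}\|v_j\|+\sum_{j\ne m}(\|u_j\|+w_j)\Big)=2\Lambda(W)(W-w_m).
$$
The choice of $m$ gives
$$
W(W-w_m)\le W^2-\sum_jw_j^2=2\sum_{i<j}w_iw_j,
$$
and the last expression has expectation at most $4k^2h^2$. Since $\mathbb EW\le2kh$, we get $\mathbb E\mathcal E\le64\omega kh$. Take expectations in (10), use (9), and divide by $k$. ∎

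**Proof of Theorems 3.2 and 3.3.** Let $(U,V)$ be $(V^*,V_k^*)$ or $(V^\pi,V_k^\pi)$. Rescale the reward so that $L_r=1$ in the first case and $L_r+L_r^{\mathcal A}L_\pi=1$ in the second. If this constant is zero, the elementary bounds already apply.

*A penalty function.* For $n\ge0$, let
$$
\phi(n)=\min\{2h,\lambda n+77\omega h\}\quad(\lambda>0),\qquad\phi(n)=\tfrac\lambda2n+77\omega h\quad(\lambda\le0).
$$
Let $n_t\ge0$ solve $\dot n_t=\phi(n_t)$ with $n_0=n$, and put
$$
\Psi(n)=\gamma^{-1}\int_0^\infty e^{-\beta t}n_t\,\mathrm dt.
$$
We have $\phi(n_t)=\phi(n)\,\partial_nn_t$, where $\partial_nn_t=\min\{e^{\lambda t},2h/\phi(n)\}$ if $\lambda>0$, and $\partial_nn_t=e^{\lambda t/2}$ otherwise. Hence $\Psi$ is nonnegative, $C^1$ and concave, with $\Psi'>0$. Integration by parts gives
$$
(1-\gamma)\Psi(n)=n+\int_0^\infty e^{-\beta t}\phi(n_t)\,\mathrm dt=n+\gamma\Psi'(n)\phi(n). \tag{11}
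$$

*Doubling the variables.* Let
$$
M=\sup_{x,y\in\mathcal S}\{U(x)-V(y)-\Psi(N(x-y))\}<\infty,
$$
and let $(x,y)$ attain this supremum up to $\zeta>0$. Put $n=N(x-y)$ and $c=\Psi'(n)$. By concavity of $\Psi$, the functions $f=(U-U(x))/c$ and $g=(V-V(y))/c$ satisfy (8), with $\zeta/c$ in place of $\zeta$.

For the optimal values, let $a=b$ be a $\zeta$-greedy action for $U$ at $x$, and let $\Delta=0$. For the fixed policy, draw $(a,b)$ from an optimal coupling of $\pi(\cdot|x)$ and $\pi(\cdot|y)$, and let $\Delta=L_P^{\mathcal A}d_{\mathcal A}(a,b)$. In both cases, $(L_P-1)n+\mathbb E\Delta\le\lambda n$.

Let $G=\sum_{j<k}\gamma^j$ and $\mu=k\gamma^{k-1}/G\in[1-\tau,1]$. The Bellman equations give
$$
(1-\gamma)U(x)\le\mathbb E[r_a(x)+\gamma cP_af(x)]+\zeta,
$$
$$
(1-\gamma)V(y)\ge\mathbb E\Big[\frac1G\sum_{j<k}\gamma^jP_b^jr_b(y)+\frac{\gamma c\mu}{k}P_b^kg(y)\Big].
$$
The expected reward terms differ by at most $n+kh$. Subtracting and applying Lemma A.2, we obtain
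$$
(1-\gamma)(U(x)-V(y))\le n+kh+\gamma c\big[\mu\min\{2h,\lambda n+75\omega h\}+(1-\mu)h\big]+3\zeta.
$$
The bracket is at most $\phi(n)$, because $1/2\le\mu\le1$ and $1-\mu\le2\omega$. By (11), $(1-\gamma)(M-\zeta)\le kh+3\zeta$. Letting $\zeta\to0$ gives $(1-\gamma)M\le kh$.

*Conclusion.* Since $N(0)=2\epsilon$, every state $s$ satisfies
$$
(1-\gamma)(U(s)-V(s))\le kh+2\epsilon+\int_0^\infty e^{-\beta t}\phi(n_t)\,\mathrm dt,\qquad n_0=2\epsilon.
$$
By (6), $kh+2\epsilon\le10\omega h/\nu\le14h\Gamma(\omega)$. If $\lambda>0$, then $\phi(2\epsilon)\le85\omega h$, and the integral is at most $85h\Gamma(\omega)$. If $\lambda\le0$, it is at most $77\omega h/(\beta+|\lambda|/2)\le154h\Gamma(\omega)$. This proves the upper bound on $U-V$. For the fixed policy, the reverse inequality follows by replacing $r$ with $-r$. ∎

### A.2. Proofs of Section 4

We normalize $L_r=1$ and write $\omega_1=\omega_{\mathcal X}(k\nu)$ and $\omega_2=\min\{1,\sqrt{\kappa\nu}\}$. For each $i\in\{1,2\}$, we need an MDP with loss $\gtrsim h\Gamma(\omega_i)/(1-\gamma)$.

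**Reductions** Let $c_0=10^{-5}$. Take two states at distance $h$ and let $\mathcal A=\mathcal S$. Action $a$ leads to state $a$ and earns $\|s-a\|$. This deterministic MDP is admissible for all $L_P$ and $\kappa$, and its loss is
$$
\frac h{1-\gamma}-\frac h{1-\gamma^k}\ge\frac{\gamma h}{2(1-\gamma)}.
$$
It settles the cases $1-\gamma\ge c_0$ and $\lambda\le-c_0$, in which $\Gamma\le\gamma/c_0$.

If $1-\gamma<c_0<\lambda$, lower $L_P$ to $1+c_0$. This shrinks the class of MDPs. The new values of $\Gamma(\omega_i)$ are $\gtrsim1/\beta$, and the old ones are at most $1/\beta$. We may therefore assume that $\nu\le2c_0$, and we distinguish two cases.

- *Stable case*, $\lambda\le\beta/2$. Put $\alpha=\nu$, so that $1-\alpha\le L_P$ and $1-\gamma\le\alpha$. Since $\Gamma(\omega_i)\le\omega_i/(\beta-\lambda)\le3\omega_i/\alpha$, a loss $\gtrsim h\omega_i/(\alpha(1-\gamma))$ suffices.
- *Unstable case*, $\lambda>\beta/2$. Put $\alpha=\lambda$, so that $\nu/3\le\alpha\le\nu$.

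In both cases, $\gamma^t\ge e^{-\beta t}\ge e^{-2\alpha t}$.

Some rewards below grow linearly in the state. The increments have bounded second moments, so truncating the reward at a high level changes the value of every policy at the initial state by a uniformly small amount. We leave this truncation implicit.

**Lemma A.3.** *In the unstable case, let $\bar\omega\in(0,1]$ and $q\in[1/2,1]$ satisfy $\lambda+1-q\lesssim\bar\omega$. If $d_0\gtrsim h\bar\omega/\lambda$ and $d_{i+1}\ge d_i+\min\{q\lambda d_i,h/8\}$, then*
$$
\sum_{i\ge0}\gamma^id_i\gtrsim\frac{h\,\Gamma(\bar\omega)}{1-\gamma}.
$$

*Proof.* By induction, $d_{i+1}-d_i\ge\min\{q\lambda d_0(1+q\lambda)^i,h/8\}$. Also, $\ln(1+q\lambda)\ge q\lambda(1-\lambda)\ge(1-C\bar\omega)\lambda$ for a universal $C$. For $x=\min\{\lambda i,\ln(1/\bar\omega)\}$, this gives
$$
(1+q\lambda)^i\ge e^{x-C\bar\omega x}\ge e^{x-C}.
$$
Thus $d_{i+1}-d_i\gtrsim h\min\{1,\bar\omega e^{\lambda i}\}$. Finally,
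$$
\sum_i\gamma^id_i\ge\frac{\gamma}{1-\gamma}\sum_ie^{-\beta i}(d_{i+1}-d_i),
$$
and on $[i,i+1]$ the integrand of $\Gamma$ is at most $e^\lambda$ times its value at $i$. ∎

**Lemma A.4.** *For every $q\in[0.995,1)$, some plane in $\mathcal X$ has linear coordinates $(x,y)$ with the following properties.*

1. *The projections $\Pi_1(x,y)=(x,qx)$ and $\Pi_2(x,y)=(qy,y)$ have norm one.*
2. *The two coordinate functionals, and the vectors $(1,q)$ and $(q,1)$, have norm at most $2$.*
3. *The vectors $(1,0)$ and $(0,1)$ have norm at most $16/\omega_{\mathcal X}(1-q)$.*

*Proof.* Let $t=\rho_{\mathcal X}^{-1}(4(1-q))$. Then $t\le1/4$ by (2), and $t\le4\rho_{\mathcal X}^{-1}(1-q)$ by convexity. Choose $\|u_0\|=1$ and $\|v\|\le t$ such that
$$
\|u_0+v\|+\|u_0-v\|\ge2+6(1-q).
$$
These vectors are linearly independent, and we work in their span. Say that a functional $j$ *norms* a unit vector $u$ if $\|j\|=j(u)=1$, and fix a functional $j$ that norms $u_0$. After changing the sign of $v$ if necessary,
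$$
\|u_0+v\|-j(u_0+v)\ge3(1-q).
$$
For $\sigma\in[0,1]$, let $u_\sigma=(u_0+\sigma v)/\|u_0+\sigma v\|$. Then $\|u_\sigma-u_0\|\le2t\le1/2$ and $j(u_1)\le1-2.4(1-q)\le q^2$.

The set of pairs $(\sigma,j')$ such that $j'$ norms $u_\sigma$ is compact and has nonempty convex fibers over $[0,1]$. It is therefore connected. On this set, $j(u_\sigma)$ and $j'(u_0)$ lie in $[1/2,1]$. Their product equals $1$ at $\sigma=0$ and is at most $q^2$ at $\sigma=1$. Choose a pair for which it equals $q^2$, and put $u=u_\sigma$ and $c=q/j'(u_0)\in[q,1/q]$.

Take the coordinates $x=j$ and $y=cj'$. Then $u_0=(1,q)$ and $u=c(q,1)$, so $\Pi_1=j(\cdot)u_0$ and $\Pi_2=j'(\cdot)u$. This proves 1 and 2. The vectors
$$
(I-\Pi_1)(u-u_0)=(0,c(1-q^2)),\qquad(I-\Pi_2)(u_0-u)=(1-q^2,0)
$$
have norm at most $4t$, which proves 3. ∎

**Lemma A.5.** *Some admissible deterministic MDP with two actions has loss $\gtrsim h\Gamma(\omega_1)/(1-\gamma)$.*

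*Proof.* Let $\vartheta=1-\alpha$ in the stable case and $\vartheta=1/(1+\alpha)$ in the unstable case. Put
$$
n=\min\{\lfloor k/2\rfloor,\lfloor2c_0/\alpha\rfloor\}\ge1,\qquad q=\vartheta^n.
$$
Then $1-q\le n\alpha\le2c_0$ and $1-q\asymp n\alpha\asymp\min\{1,k\nu\}$. By (2) and the monotonicity properties stated after it, $\omega_{\mathcal X}(1-q)\asymp\omega_1$ and $\alpha+1-q\lesssim\omega_1$. Set $\epsilon=c_1h\omega_1/\alpha$ and $\eta=3\alpha\epsilon$, where $c_1\le1/25$ is a small universal constant.

*The MDP.* In the coordinates of Lemma A.4, let $\mathcal C=\{y\ge qx,\ x\ge qy\}$ and $s_0=(\epsilon,\epsilon)$. Action 1 earns $-x/2$. It applies a drift $\Phi$, followed by the *swing*
$$
(x,y)\mapsto(x,\max\{y-\eta,qx\}).
$$
Action 2 is obtained by exchanging the coordinates. The state space and the drift are as follows.

- Stable case: $\mathcal S=\mathcal C\cap\{x,y\le\epsilon\}$, $F(p)=(1-\alpha)p+\alpha\epsilon$, and $\Phi(x,y)=(F(x),F(y))$.
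- Unstable case: $\mathcal S=\mathcal C$, $F(p)=p+\min\{\alpha p,h/4\}$, and $\Phi(x,y)=(x,y)+(F(x)-x)(1,q)$.

Both maps preserve $\mathcal S$. The swing sends the difference $z$ of two states to a convex combination of $z$ and $\Pi_1z$, so it is 1-Lipschitz. The drift sends $z$ to $(1-\alpha)z$ in the stable case, and to $z+\alpha'\Pi_1z$ with $\alpha'\in[0,\alpha]$ in the unstable case. The rewards are 1-Lipschitz, so Assumption 2.1 holds.

By Lemma A.4, the swing moves the state by $\lesssim c_1h$. The drift moves it by at most $8\alpha\epsilon$ in the stable case and $h/2$ in the unstable case. Assumption 2.2 thus holds with $\kappa=1$ when $c_1$ is small.

Start from $s_0$, and let $p_t$ be the *planted* coordinate at time $t$: it is $x$ under action 1 and $y$ under action 2. The reward is $-p_t/2$. We have $p_{t+1}=F(p_t)$ if the action is kept, and $p_{t+1}\ge qF(p_t)$ if it is changed. Define
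$$
\overline p_0=\underline p_0=\epsilon,\qquad\overline p_{t+1}=\vartheta^{1/2}F(\overline p_t),\qquad\underline p_{t+1}=\vartheta F(\underline p_t).
$$
The function $F$ is increasing and concave, with $F(0)\ge0$. Hence $F(cp)\le cF(p)$ for $c\ge1$, and the reverse inequality holds for $c\in[0,1]$. Below, $\{\cdot\}$ denotes the fractional part.

*Persistent policies.* Along any $k$-persistent trajectory, the sequence $\hat p_t=q^{\{t/k\}-1}p_t$ satisfies
$$
\hat p_{t+1}\ge q^{1/k}F(\hat p_t)\ge\vartheta^{1/2}F(\hat p_t).
$$
Therefore
$$
p_t\ge q\,\overline p_t. \tag{12}
$$

*A faster policy.* Now change action every $n$ steps. Consider a stretch of action 1 that starts with $x\le\epsilon$. Initially,
$$
y-qx\le(q^{-1}-q)\epsilon\le2.1\,n\alpha\epsilon.
$$
Each drift increases $y-qx$ by at most $\alpha(1-q)\epsilon$, and each swing decreases it by $3\alpha\epsilon$ or brings it to zero. It is thus zero at the end of the stretch, and the change of action gives exactly $p_{t+1}=qF(p_t)$.

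The next stretch again starts with its planted coordinate at most $\epsilon$. In the stable case this is automatic, and in the unstable case it follows from $q(1+\alpha)^n=1$. By induction, the sequence $\check p_t=q^{\{t/n\}}p_t$ satisfies $\check p_{t+1}\le\vartheta F(\check p_t)$. For this policy, therefore,
$$
p_t\le\underline p_t/q\le\epsilon/q. \tag{13}
$$

*Stable case.* The sequence $\underline p_t$ decreases to $\vartheta\epsilon/(1+\vartheta)$, so $F(\underline p_t)\ge\epsilon/2$. The difference $e_t=\overline p_t-\underline p_t\ge0$ satisfies
$$
e_{t+1}=\vartheta^{3/2}e_t+(\vartheta^{1/2}-\vartheta)F(\underline p_t)\ge(1-\tfrac32\alpha)e_t+\alpha\epsilon/6.
$$
Summing with weights $\gamma^{t+1}$ and using $1-\gamma\le\alpha$, we get $(1-\gamma)\sum_t\gamma^te_t\ge\gamma\epsilon/15$. By (12), (13) and $q^{-1}-q\le5c_0$, the loss at $s_0$ is at least
$$
\frac12\sum_t\gamma^t(qe_t-5c_0\epsilon)\gtrsim\frac{\epsilon}{1-\gamma}.
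$$

*Unstable case.* Let $T$ be the first time at which $\overline p_T\ge6\epsilon$. Since $6\alpha\epsilon\le h/4$, we have $\overline p_t=\epsilon(1+\alpha)^{t/2}$ up to that time. Hence $T\le4/\alpha$ and $\gamma^T\ge e^{-8}$.

Along a persistent trajectory, let $m_t$ be the smaller coordinate. By (12), $m_T\ge qp_T\ge5\epsilon$. At every step,
$$
m_{t+1}\ge m_t+q\min\{\alpha m_t,h/4\}-\eta.
$$
Thus $d_i=m_{T+i}-4\epsilon$ satisfies $d_i\ge\epsilon$ and the hypotheses of Lemma A.3 with $\bar\omega=\omega_1$.

By (12) and (13), the planted coordinate of the persistent policy minus that of the faster policy is at least $-5c_0\epsilon$ before time $T$, and at least $d_{t-T}$ from then on. Twice the difference of the returns is therefore at least
$$
e^{-8}\sum_i\gamma^id_i-\frac{5c_0\epsilon}{1-\gamma}\ge\frac{e^{-8}}2\sum_i\gamma^id_i.
$$
Lemma A.3 concludes the proof. ∎

**Lemma A.6.** *Some admissible MDP with two actions, whose states lie on a line, has loss $\gtrsim h\Gamma(\omega_2)/(1-\gamma)$.*

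*Proof.* Identify a line of $\mathcal X$ isometrically with $\mathbb R$. Lowering $\kappa$ if necessary, assume that $\kappa\nu\le1$, so $\omega_2=\sqrt{\kappa\nu}$. For a small universal $c_2>0$, set
$$
\eta=c_2h,\qquad w=2\kappa\eta,\qquad J=\lceil\sqrt2/\omega_2\rceil,\qquad\epsilon=Jw.
$$
Then
$$
4\eta w\le\nu\epsilon^2\le16\eta w,\qquad\nu\epsilon\asymp\eta\omega_2. \tag{14}
$$

*Two grids.* Let
$$
\mathcal G_1=\{iw:|i|\le J\},\qquad\mathcal G_2=\{iw+\eta:-J\le i<J\}\cup\{\pm\epsilon\},\qquad\mathcal G=\mathcal G_1\cup\mathcal G_2.
$$
The kernel $K_a$ on $\mathcal G$ fixes the points of $\mathcal G_a$. It moves any other point to one of its two neighbors in $\mathcal G_a$, preserving the mean. Since $K_af$ is the linear interpolation of $f|_{\mathcal G_a}$, the kernel is 1-Lipschitz in $\mathcal W_1$. A nontrivial move has mean length at most $2\eta$ and variance $\eta(w-\eta)\in[\eta w/2,\eta w]$.

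Let $Z$ be the martingale that starts at $0$ and makes a nontrivial move at each step until it is absorbed at $\pm\epsilon$. At persistence one, the agent realizes $Z$ by always choosing the grid that misses the current state.

At persistence $k\ge2$, a window of $m$ steps under these kernels contains at most $m'=\min\{m,\lfloor m/2\rfloor+1\}$ nontrivial moves, because repeating $K_a$ has no effect. Starting from $0$, the final state is then distributed as $Z$ at a possibly randomized stopping time bounded by $m'$. Its second moment is at most $\mathbb EZ_{m'}^2$.

For $m\le2/\nu$, Chebyshev's inequality and (14) give $\mathbb P(|Z_m|=\epsilon)\le1/2$. Consequently, the gap $g_m=\mathbb EZ_m^2-\mathbb EZ_{m'}^2$ is always nonnegative, and
$$
g_m\ge(m-m')\eta w/4\gtrsim\epsilon^2\qquad\text{for }1/\nu\le m\le2/\nu. \tag{15}
$$

*Stable case.* Take $\mathcal S=\mathcal G$, $P_a=(1-\alpha)K_a+\alpha\delta_0$ and $r(s,a)=s^2/(2\epsilon)$. The kernel is $(1-\alpha)$-Lipschitz, and (14) gives Assumption 2.2 for small $c_2$.

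Start at $0$ and condition on the restart times, which do not depend on the actions. For $t\ge2/\nu$, the number of steps since the last restart (or since time zero) lies in $[1/\nu,2/\nu]$ with probability $\gtrsim1$. By (15), the loss is
$$
\gtrsim\epsilon\sum_{t\ge2/\nu}\gamma^t\gtrsim\frac{\epsilon}{1-\gamma},
$$
which suffices by (14).

*Unstable case.* Let $p=\alpha/7$, $\mathcal S=\{-2\epsilon\}\cup\mathcal G\cup[2\epsilon,\infty)$ and $r(s,a)=(s-\frac32\epsilon)^+$. The state $-2\epsilon$ is absorbing. A state $s\ge2\epsilon$ moves to $s+\min\{\alpha(s-\frac32\epsilon),h\}$. For $s\in\mathcal G$,
$$
P(\cdot|s,a)=(1-p)K_a(\cdot|s)+p\Big[\frac{s^2}{\epsilon^2}\delta_{2\epsilon}+\Big(1-\frac{s^2}{\epsilon^2}\Big)\delta_{-2\epsilon}\Big].
$$
Assumption 2.2 again follows from (14).

On $\mathcal G$, the Lipschitz constant of the kernel is at most $1-p+8p=1+\alpha$, and the same bound holds on $[2\epsilon,\infty)$. For states $s<\bar s$ in different pieces, the supports of the next-state laws are ordered, so $\mathcal W_1$ equals the difference of their means. The mean displacement from a point of $\mathcal G$ is at most $3p\epsilon\le\alpha\epsilon/2$ in absolute value. Hence the difference of the means exceeds $\bar s-s$ by at most $\alpha\epsilon/2$ if $\bar s\in\mathcal G$, and by at most $\alpha(\bar s-\epsilon)$ if $\bar s\ge2\epsilon$. Both amounts are at most $\alpha(\bar s-s)$, so Assumption 2.1 holds.

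The value $V_\circ$ of the state $2\epsilon$ does not depend on the policy. Lemma A.3, with $q=1$, $d_0=\epsilon/2$ and $\bar\omega=\omega_2\ge\lambda$, gives $V_\circ\gtrsim h\Gamma(\omega_2)/(1-\gamma)$. Conditioning on the exit time from $\mathcal G$ and using (15), we find that the loss at $0$ is at least
$$
V_\circ\sum_{m\ge0}\gamma^{m+1}p(1-p)^m\frac{g_m}{\epsilon^2}\gtrsim V_\circ.
$$
This completes the proof. ∎

**Proof of Theorem 4.1.** Since $\omega=\max\{\omega_1,\omega_2\}$, the theorem follows from the reductions and Lemmas A.5 and A.6. ∎

**Proof of Corollary 4.2.** Here $\beta=b\Delta t_0$ and $\lambda=\ell\Delta t_0$, while $1-\gamma$ and $\nu$ are comparable to $\Delta t_0$. The estimate of $\omega$ follows from the monotonicity properties of $\omega_{\mathcal X}$. The three rates follow by substituting (5) into Theorems 3.2 and 4.1. ∎
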